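# A monotonic build-up algorithm for linear feasibility problems with a pivot bound subpolynomial in the range of the basic variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a nondegeneracy assumption, Bilen, Csizmadia and Illés proved that a monotonic build-up (MBU) simplex algorithm solves a feasibility problem with $m$ equations in at most $m\Delta$ pivots. Here $\Delta$ is the largest infeasibility of a basic variable divided by the smallest increment $\Delta_A$.

Let $\gamma$ and $\delta$ be the largest and smallest positive values of basic variables, and put $\Lambda=\lceil\gamma/\max\{\delta,\Delta_A\}\rceil$. For every $0<\varepsilon\le 1/2$ we give a deterministic algorithm that never makes a feasible variable infeasible and needs at most
$$(2m/\varepsilon)^{C\ln(1/\varepsilon)}\,\Lambda^{\varepsilon}$$
pivots, where $C$ is an absolute constant. Degenerate pivots are included, and no nondegeneracy is assumed. At most $m\Delta$ of the pivots are nondegenerate. The algorithm selects pivots by solving auxiliary linear programs in exact arithmetic, and the driving variable may decrease temporarily. The same bound, with $\g/\delta$ for $\Lambda$, holds for the diameter of polyhedra in standard form.

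**Keywords:** feasibility problem, monotonic build-up algorithms, degeneracy, diameter of polyhedra.

## 1 Introduction

Since the example of Klee and Minty [14], much work on pivot methods has aimed at bounds that involve a numerical parameter of the input as well as its dimensions. This paper studies how strongly the number of pivots must depend on such a parameter.

We deal with the *feasibility problem*
$$A\mathbf x=\mathbf b,\qquad \mathbf x\ge \mathbf 0,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$. Bilen, Csizmadia and Illés [4] adapted the MBU simplex algorithm of Anstreicher and Terlaky [1] to (1). Their algorithm raises one negative variable, the *driving variable*, while keeping every nonnegative variable nonnegative. Their Theorem 3.1 gives the bound $m\Delta$, provided that no locally strongly degenerate tableau occurs.

Later bounds of this kind also grow like a fixed power of their parameter.

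- Kitahara and Mizuno [13] proved that Dantzig's rule visits $O(mn(\gamma/\delta)\ln(2m\gamma/\delta))$ distinct basic feasible solutions.
- For lattice polytopes, the bounds of Kleinschmidt and Onn [15], Del Pia and Michini [10] and Black [5] grow at least linearly with the range of the coordinates.
- The bounds of Bonifas et al. [7] and of Dadush and Hähnle [9] are polynomial in the largest subdeterminant of the constraint matrix. Unlike ours, they do not depend on the right-hand side.
- For randomly perturbed data, Bach and Huiberts [3] and Bach et al. [2] obtain a square-root dependence on the inverse size of the perturbation.

The diameter bound of Kalai and Kleitman [12], sharpened by Todd [17], has no numerical parameter. It gives $m^{O(\ln m)}$ for polyhedra in standard form.

We show that the exponent of the parameter can be made arbitrarily small while the dependence on $m$ stays polynomial. For each fixed $\varepsilon$, our algorithm makes $m^{O(1)}\Lambda^\varepsilon$ pivots (Theorem 4.1). For $\Lambda\le m^t$ and $2\le t\le m$, the choice $\varepsilon=1/t$ gives $m^{O(\ln t)}$ pivots, whereas a fixed power of $\Lambda$ gives only $m^{O(t)}$. For quasi-polynomial $\Lambda$ we get $m^{O(\ln\ln m)}$, which is also below the Kalai–Kleitman bound. To our knowledge these estimates are new even as diameter bounds (Corollary 3.1).

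The result has three limitations.

1. The numerator of $\Lambda$ is the largest positive value of a variable, while that of $\Delta$ is the largest infeasibility. If the former exceeds the latter by a factor at most polynomial in $m$ and $\Delta$, we obtain $m^{O(1)}\Delta^\varepsilon$ pivots for each fixed $\varepsilon$. In all cases at most $m\Delta$ pivots are nondegenerate.
2. The set of feasible variables grows monotonically, but the value of the driving variable need not.
3. As in [6, 16], the choice of pivots uses information obtained from auxiliary linear programs. We bound the number of these programs too, but make no claim about bit complexity.

The construction moves two points towards each other on the edges of a polyhedron. Each move lowers a concave function of their midpoint. A move is either solved recursively or postponed, and all postponed moves are then replaced by a single shortcut. Shortcutting between two points that are close to the same constraints is the idea of Kalai and Kleitman [12]. Lowering a concave function by successive linearizations is also a known device; see, for example, [8]. We combine the two and measure progress by a sum of small powers of the scales of the variables.

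Section 2 fixes the notation. Section 3 describes the algorithm and bounds the length of its paths. Section 4 handles degeneracy and proves the pivot bound.

## 2 Definitions and notations

For a basis of (1), write $\bar{\mathbf x}$ for the basic solution and $t_{ij}$ for the entries of the pivot tableau. Following [4], a pivot on $t_{ij}$ is *generalized admissible* in each of these cases:

1. $\bar x_i<0$ and $t_{ij}<0$;
2. $\bar x_i\ge0$ and $t_{ij}>0$;
3. $\bar x_i=0$ and $t_{ij}\neq0$.

The pivot is *degenerate* if $\bar x_i=0$.

**Definition 2.1.** An *MBU sequence* is a sequence of generalized admissible pivots in which no nonnegative variable becomes negative. It ends with a feasible basis, or with a row $r$ such that $\bar x_r<0$ and $t_{rj}\ge0$ for all $j$.

We recall the constants of [4]. The number $\Delta_{\max}$ is the largest value of $-\bar x_i$ over all bases. The number $\Delta_A$ is the smallest value of $-t_{is}\bar x_q/t_{qs}$ over all bases and indices with $t_{is}<0$, $\bar x_q>0$ and $t_{qs}>0$. Then $\Delta=\lceil\Delta_{\max}/\Delta_A\rceil$.

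Let $\gamma$ and $\delta$ be the largest and smallest positive coordinates of basic solutions. It suffices to consider those basic solutions in which the initially feasible variables are nonnegative. Put
$$\Lambda=\left\lceil\frac{\gamma}{\max\{\delta,\Delta_A\}}\right\rceil .$$
If $\Delta_A$ is undefined, it is omitted here, along with all statements about $\Delta$. If there is no positive coordinate, put $\Lambda=1$.

Now let $P=\{\mathbf y\in\mathbb R^k: H\mathbf y=\mathbf d,\ \mathbf y\ge\mathbf 0\}$. Its *skeleton* $\Sigma$ is the union of its vertices and edges, unbounded edges included. A *path* is a sequence of points of $\Sigma$ in which consecutive points lie on a common edge. We identify a path with the curve formed by these segments, and its *length* is the number of segments.

**Definition 2.2.** A number $\rho>0$ is a *resolution* of $P$ if, along each bounded edge, at most two of the coordinates that are smaller than $\rho$ at both ends change.

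The smallest positive coordinate of the vertices is a resolution. A resolution of $P$ is also a resolution of each of its faces.

The boundary $\partial\mathcal K$ of a set is taken in $\mathbb R^k$. We compute exactly with real numbers, and regard intersecting a segment with the boundary of an explicitly given convex set as one operation. Solving a linear program means finding an optimal basis or an improving unbounded edge, or detecting infeasibility.

We use the function
$$h(s)=\frac{s^2}{1+|s|},\qquad h''(s)=\frac{2}{(1+|s|)^3}.$$
It is even and convex, and for $\theta\ge1$ it satisfies
$$|s|-1\le h(s)\le|s|,\qquad h(\theta s)\le\theta^2h(s),\qquad h(2s-t)\le8h(s)+2h(t).\tag{2}$$
The last inequality follows from the second and convexity. Since $h''(s+t)\ge h''(t)/(1+|s|)^3$, integrating twice gives
$$h(s+t)-h(s)-h'(s)t\ \ge\ \frac{h(t)}{(1+|s|)^3}.\tag{3}$$

## 3 The MBU type algorithm for feasibility problems

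The algorithm in Figure 1 works in stages. Let $\mathcal U$ index the negative variables at the start of a stage, let $\mathcal F$ index the others, and put
$$Q=\{\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x_{\mathcal F}\ge\mathbf 0\}.$$
The columns indexed by $\mathcal U$ are linearly independent, so $\mathbf x_{\mathcal F}$ determines $\mathbf x$. We identify $Q$ with its projection to the coordinates in $\mathcal F$, which has the form of $P$ in Section 2.

> **MBU type algorithm.** While $\mathcal U\ne\emptyset$, perform the following stage.
>
> 1. Choose $r\in\mathcal U$. Find a vertex $\mathbf v$ of $Q\cap\{x_r\le0\}$ that maximizes $x_r$.
> 2. Use Theorem 3.1 to construct a path from the current basic solution to $\mathbf v$. Let $N$ be its length.
> 3. Trace a walk along $x_r$-increasing edges of $Q$ from the current basic solution. If it reaches $x_r=0$ or the maximum of $x_r$ within $N$ edges, use this walk instead.
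> 4. Follow the chosen path by pivots. As soon as a variable in $\mathcal U$ reaches zero, pivot in its row and end the stage.
> 5. If this never happens, pivot to a basis that is optimal for maximizing $x_r$ over $Q$ and stop: (1) is infeasible.

*Figure 1: The algorithm.*

The main work is in step 2. We begin with three facts about paths. The first uses the parametric simplex method of Gass and Saaty [11].

**Proposition 3.1.** Let $\mathbf a,\mathbf a'\in\Sigma$, let $M$ be affine, and put $\mathcal H=\{M\le\max(M(\mathbf a),M(\mathbf a'))\}$. There is a path in $\mathcal H$ that starts at $\mathbf a$ and either ends at $\mathbf a'$ or runs out along an edge on which $M\to-\infty$. Apart from its first and last segments, it consists of at most two walks along bounded edges, each strictly monotone for a linear function. Each segment is found by solving $O(1)$ linear programs.

*Proof.* Slide $\mathbf a$ along its edge without increasing $M$, towards a vertex if possible. Then follow edges that decrease $M$. We either run out along an unbounded edge as stated, or reach a vertex minimizing $M$.

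In the second case $M$ is bounded below, so $\mathbf a'$ can likewise slide to a vertex $\mathbf w$. Let $f$ be the sum of the coordinates that vanish at $\mathbf w$. Then $\mathbf w$ is the only minimizer of $f$. Follow the minimizers of $M+tf$ as $t$ grows from $0$. That is, always take an $f$-decreasing edge with the least increase of $M$ per unit decrease of $f$. Along this walk $M$ does not decrease, and the walk ends at $\mathbf w$. Append the segment from $\mathbf w$ to $\mathbf a'$. Each edge is found by a linear program over the cone of feasible directions. □

**Proposition 3.2.** In the same setting, let $\mathcal K$ be closed and convex with $\mathcal K\cap P$ bounded, and let $\mathbf a\in\mathcal K$, $\mathbf a'\notin\mathcal K$. A point of $\Sigma\cap\mathcal H\cap\partial\mathcal K$ can be found by solving $O(k^3)$ linear programs. We denote it by $\mathrm{Exit}(\mathbf a,\mathbf a',M,\mathcal K)$.

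*Proof.* We maintain a face $F$ and two points of $\Sigma\cap\mathcal H\cap F$, one inside and one outside $\mathcal K$. If $F$ is an edge, the segment between them contains the required point.

Otherwise $\Sigma\cap F$ is covered by the proper faces of the form $F_j=F\cap\{y_j=0\}$. For each pair with $F_i\cap F_j\cap\mathcal H\neq\emptyset$, select a point of $\Sigma$ in this set. For each $F_j$ on which $M$ is unbounded below, select a point of $\Sigma\cap F_j\cap\mathcal H$ outside $\mathcal K$. Add the two given points, and call two selected points adjacent if some $F_j$ contains both.

By Proposition 3.1 applied to $F$, the given inside point is connected in this graph to an outside point. Hence some inside point is adjacent to an outside point, and we continue with their common $F_j$. There are at most $k$ such reductions. □

**Proposition 3.3.** Let $\rho$ be a resolution of $P$. Consider a walk along bounded edges that is strictly monotone for a linear function. Suppose that, throughout the walk, the coordinates in a set $\mathcal Z$ are smaller than $\rho$ and all other coordinates are positive. Then the walk has at most $k$ edges.

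*Proof.* The columns of $H$ outside $\mathcal Z$ are linearly independent. Let $V$ be their span. On each edge from $\mathbf y$ to $\mathbf y'$, some coordinate $q$ falls to zero and some coordinate $s$ rises from zero. Both belong to $\mathcal Z$, so no other coordinate in $\mathcal Z$ changes. Thus $y_qH_q\equiv y'_sH_s$ modulo $V$.

Place a token on each positive coordinate in $\mathcal Z$, and move it from $q$ to $s$ on such an edge. Each token carries a fixed vector modulo $V$. These vectors are linearly independent, so different tokens never visit the same index.

Suppose that a token returns to an index. The displacements of its moves between the two visits add up to a vector of $\ker H$ that vanishes on $\mathcal Z$. This vector is zero, contradicting strict monotonicity. So each index is entered at most once. □

We now describe the procedure that builds short paths. Fix $0<\eta\le10^{-3}$ and put
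$$\xi=\eta^{10},\qquad \lambda=\frac{\eta}{2000},\qquad \beta=\frac{\lambda\eta\xi^6}{4},\qquad \kappa=\eta\ln\frac1\eta .$$
Note that $6\eta\le\kappa\le0.007$.

The procedure receives a vector $\mathbf z>\mathbf 0$ of scales, an index set $\mathcal J$ and a size $W>0$. The *weight* of an index set $\mathcal I$ is $\mu(\mathcal I)=\sum_{j\in\mathcal I}z_j^\eta$. A call consists of rounds $i=0,1,\dots$, all with the same $W$.

**Definition 3.1.** The input $(\mathbf u,\mathbf v,\mathcal K,L,\mathcal J,\mathbf z,W)$ is *valid for round $i$* if $i\eta\le1/4$ and the following hold.

- **(V1)** $\mathcal K$ is closed and convex, and $\mathbf u,\mathbf v\in\Sigma\cap\mathcal K$. The function $L$ is affine and nonnegative on $\mathcal K$, and $L(\mathbf u),L(\mathbf v)\le\ell:=1+2i\eta$.
- **(V2)** $u_j,v_j\le z_j$ for $j\in\mathcal J$, and $\mu(\mathcal J)\le(1-i\eta)W$.
- **(V3)** $\sum_{j\notin\mathcal J}z_j^\eta\, h(y_j/z_j-1)\le W/100$ for all $\mathbf y\in\mathcal K$.

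A *valid output* is a path in $\mathcal K\cap\{L\le2\}$ from $\mathbf u$ to $\mathbf v$ or to a point of $\partial\mathcal K$.

In each round define
$$S(\mathbf y)=\sum_{j\in\mathcal J}z_j^{\eta-1}y_j,\qquad \tilde L=L+\frac{\eta S}{W},\qquad \mathcal D=\mathcal K\cap\{S\le3W/\eta\},$$
$$\Phi(\mathbf y)=\frac{\eta}{4W}\sum_{j=1}^kz_j^\eta\,h(y_j/z_j-1),\qquad G=\tilde L-\lambda(1+\Phi)^2 .$$
The function $G$ is concave. By (V2), the points $\mathbf u,\mathbf v$ lie in $\mathcal D$ and satisfy $\tilde L\le\ell+\eta$. On $\mathcal D\cap P$ the sum defining $\Phi$ is at most $W/100+W+3W/\eta$. Therefore
$$\tilde L\ge L\ge0\quad\text{and}\quad\Phi\le1\qquad\text{on }\mathcal D\cap P.\tag{4}$$
In particular, $\mathcal D\cap P$ is bounded. A point of $\mathcal K$ with $\tilde L\le2$ has $S\le2W/\eta$, so
$$\partial\mathcal D\cap\{\tilde L\le2\}\subseteq\partial\mathcal K.\tag{5}$$

Call a point $\mathbf a$ *deep* if $\mu\{j\in\mathcal J:a_j<\xi z_j\}>0.8W$. Moves from deep points are postponed: they are recorded as *jumps*, without a path between their ends.

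> **Connect**$(\mathbf u,\mathbf v,\mathcal K,L,\mathcal J,\mathbf z,W)$
>
> 1. Trace the path of Proposition 3.1 for $\mathbf u,\mathbf v,\tilde L$. If it meets $\{\mathbf v\}\cup\partial\mathcal D$ within $2k+2$ segments, return it up to the first such point.
> 2. Start two walkers, whose current positions are also denoted by $\mathbf u,\mathbf v$. While $\mathbf u\ne\mathbf v$ and $\mathbf u\notin\partial\mathcal D$, do the following.
>    - Put $\mathbf c=(\mathbf u+\mathbf v)/2$, and let $M$ be the affine tangent of $G$ at $\mathbf c$.
>    - The *mover* $\mathbf a$ is the walker with the larger value of $M$, with ties going to $\mathbf u$. The other walker is $\mathbf a'$.
>    - *Reset.* If the mover is $\mathbf v$ and $\mathbf v\notin\mathcal D$, put $\mathbf v:=\mathrm{Exit}(\mathbf u,\mathbf v,M,\mathcal D)$ and erase its trail.
>    - *Step.* Otherwise form $\mathcal K'$ by (6). Put $\mathbf a^+=\mathbf a'$ if $\mathbf a'\in\mathcal K'$, and $\mathbf a^+=\mathrm{Exit}(\mathbf a,\mathbf a',M,\mathcal K')$ if not. If $\mathbf a$ is deep, the mover jumps to $\mathbf a^+$. Otherwise it follows the output of Connect$(\mathbf a,\mathbf a^+,\mathcal K',L',\mathcal J',\mathbf z',0.9W)$.
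> 3. Take the trail of $\mathbf u$. If the walkers have met, append the reversed trail of $\mathbf v$. Cut this route at its first point in $\partial\mathcal D$, if there is one.
> 4. If the route has no jump, return it. Otherwise let $\mathbf u^*$ be the start of its first jump and $\mathbf v^*$ the end of its last jump. Replace $z_j$ by $\max\{2\xi z_j,u_j^*,v_j^*\}$ for $j\in\mathcal J$, and run the next round on $\mathbf u^*,\mathbf v^*$. Return the route up to $\mathbf u^*$ followed by the output of that round. If this output ends at $\mathbf v^*$, append the rest of the route.

*Figure 2: The path procedure.*

To define the data of a step, write $\mathbf c_y=(\mathbf y+\mathbf a')/2$ for the midpoint when the mover is at $\mathbf y$. Put
$$\mathcal K'=\{\mathbf y:\ M(\mathbf c_y)\ge M(\mathbf c)-\beta,\ \ M(\mathbf c_y)-G(\mathbf c_y)\le2\beta\},\tag{6}$$
intersected with $\mathcal D$ if the mover is $\mathbf u$. Further, let
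$$L'(\mathbf y)=1+\frac{M(\mathbf c_y)-M(\mathbf c)}{\beta},\qquad \mathcal E=\{j:c_j>z_j/\xi\},\qquad \mathcal J'=\mathcal E\cup\{j:a_j<\xi z_j\}.$$
Finally, $z'_j=\max\{z_j,a_j,a_j^+\}$ for $j\in\mathcal J'$, and $z_j'=a_j$ otherwise.

Changes of scale are controlled by the following inequality. For $\theta_j\ge0$,
$$\sum_{j\in\mathcal I}z_j^\eta\theta_j\le\frac W{\eta^2}\quad\Longrightarrow\quad\sum_{j\in\mathcal I}(\theta_jz_j)^\eta\le(1+3\kappa)\bigl(\mu(\mathcal I)+\eta W\bigr).\tag{7}$$
Indeed, $(\eta^2\theta)^\eta\le1+\eta^3\theta$ and $\eta^{-2\eta}=e^{2\kappa}\le1+3\kappa$.

In the next three propositions the round has valid input. We first examine a single step.

**Proposition 3.4.** Suppose that $\mathbf u\in\mathcal D$ and $\Phi(\mathbf v)\le18$ at the start of a step. Then $\mathcal K'$ is closed and convex, contains $\mathbf a$, and $\Phi\le18$ on $\mathcal K'\cap P$. Moreover:

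a) if $\mathbf a$ is deep, then $\mu\{j\in\mathcal J:y_j<2\xi z_j\}\ge0.75W$ for all $\mathbf y\in\mathcal K'$;

b) if $\mathbf a$ is not deep, then the input of the recursive call is valid for round $0$.

*Proof.* The function $M-G$ is convex and vanishes at $\mathbf c$. This gives the first assertions about $\mathcal K'$. Put
$$R(\mathbf y)=\Phi(\mathbf c_y)-\Phi(\mathbf c)-\nabla\Phi(\mathbf c)^T(\mathbf c_y-\mathbf c)\ge0.$$
Expanding the square in $G$ gives
$$(M-G)(\mathbf c_y)=\lambda\bigl(\Phi(\mathbf c_y)-\Phi(\mathbf c)\bigr)^2+2\lambda\bigl(1+\Phi(\mathbf c)\bigr)R(\mathbf y).$$
Hence $|\Phi(\mathbf c_y)-\Phi(\mathbf c)|\le1$ and $R(\mathbf y)\le\beta/\lambda$ on $\mathcal K'$.

If the mover is $\mathbf u$, then $\Phi\le1$ on $\mathcal K'\cap P$ by (4). If the mover is $\mathbf v$, both walkers lie in $\mathcal D$, so $\Phi(\mathbf c_y)\le2$. Since $\mathbf y=2\mathbf c_y-\mathbf u$, (2) gives $\Phi(\mathbf y)\le18$.

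We have $\Phi(\mathbf c)\le18$, and $h(c_j/z_j-1)\ge1/(2\xi)$ for $j\in\mathcal E$. Thus
$$\mu(\mathcal E)\le144\,\xi W/\eta\le W/100.$$
For $j\notin\mathcal E$ we have $1+|c_j/z_j-1|\le1/\xi$. Put $d_j=(y_j-a_j)/(2z_j)$. Then (3) and the bound on $R$ give
$$\sum_{j\notin\mathcal E}z_j^\eta h(d_j)\le\frac{4W}{\eta\xi^3}\cdot\frac\beta\lambda=\xi^3W\qquad(\mathbf y\in\mathcal K').\tag{8}$$

a) If $a_j<\xi z_j$ and $y_j\ge2\xi z_j$, then $h(d_j)\ge\xi^2/8$. By (8), such indices have total weight at most $8\xi W+W/100<0.05W$.

b) Condition (V1) follows from (6) and $M(\mathbf a^+)\le M(\mathbf a)$.

For (V2), note that $a_j<\xi z_j$ implies $h(a_j/z_j-1)\ge1/3$. Since $\mathbf a\in\mathcal K$, condition (V3) bounds the weight of such indices outside $\mathcal J$ by $0.03W$. As $\mathbf a$ is not deep, $\mu(\mathcal J')\le0.84W$. For $j\in\mathcal J'$, (2) gives
$$z_j'/z_j\le2+h(a_j/z_j-1)+h(a_j^+/z_j-1).$$
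Since $\Phi(\mathbf a)\le1$ and $\Phi(\mathbf a^+)\le18$, we get $\sum_{\mathcal J'}z_j^\eta(z'_j/z_j)\le2W+76W/\eta\le W/\eta^2$. By (7),
$$\sum_{j\in\mathcal J'}(z_j')^\eta\le(1+3\kappa)(0.84+\eta)W\le0.9W.$$

For (V3), let $j\notin\mathcal J'$. Then $\xi z_j\le a_j\le2c_j\le2z_j/\xi$. Hence $a_j^\eta\le2z_j^\eta$, and $h(y_j/a_j-1)\le4h(d_j)/\xi^2$ by (2). So (8) bounds the sum in (V3) for the recursive call by $8\xi W\le0.9W/100$. □

Next we bound the number of steps.

**Proposition 3.5.** Suppose that recursive calls with valid input return valid output. Then the loop in Figure 2 ends after at most $3/\beta$ steps and as many resets. Every point visited by a walker satisfies $\tilde L\le\ell+2\eta$.

*Proof.* By induction, (4) and Proposition 3.4 show that $\mathbf u$ stays in $\mathcal D$ and that all visited points have $\Phi\le18$. At these points and their midpoints,
$$0\le\tilde L-G\le361\lambda\le\eta/5.\tag{9}$$

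A reset does not increase $M(\mathbf v)$. Since $G\le M$, it does not increase $G(\mathbf c)$. Every reset is followed by a step.

A point $\mathbf y$ visited during a step lies in $\mathcal K'$ and has $L'(\mathbf y)\le2$, that is, $M(\mathbf c_y)\le M(\mathbf c)+\beta$. Consequently
$$G(\mathbf c)-3\beta\le G(\mathbf c_y)\le G(\mathbf c)+\beta.\tag{10}$$
If the step does not end the loop, one of the two inequalities in (6) is tight at its endpoint. In either case $G(\mathbf c_y)\le G(\mathbf c)-\beta$ there.

Initially $G(\mathbf c)\le\ell+\eta\le2$. For a lower bound, recall that $\tilde L\ge0$ at $\mathbf u$, at reset points and at the start of every step. By (9) and (10), a step lowers the mover's value of $\tilde L$ by at most $2\eta/5+6\beta\le\eta$. Thus $\tilde L(\mathbf v)\ge-\eta$ and $G(\mathbf c)\ge-\eta$ throughout. There are therefore at most $(2+\eta)/\beta+1\le3/\beta$ steps.

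In every move, whether a step or a reset, the stationary walker satisfies
$$G(\mathbf a')\le M(\mathbf a')\le M(\mathbf c)=G(\mathbf c)\le\ell+\eta .$$
So $\tilde L(\mathbf a')\le\ell+6\eta/5$ by (9).

Consider a maximal sequence of consecutive moves of one walker. Its starting point $\mathbf a_0$ is an initial position or was stationary in the preceding move. Hence $\tilde L(\mathbf a_0)\le\ell+6\eta/5$. During the sequence the other walker is fixed, and $G$ at the midpoint never exceeds its starting value by more than $\beta$. By (9), each point $\mathbf y$ visited in the sequence satisfies
$$\tilde L(\mathbf y)\le\tilde L(\mathbf a_0)+2\beta+2\eta/5\le\ell+2\eta.\qquad\square$$

All jumps of a round are replaced by one further round. The reason this terminates is that $\mathbf u^*$ and $\mathbf v^*$ have many small coordinates in common.

**Proposition 3.6.** Under the assumption of Proposition 3.5, the route lies in $\mathcal K\cap\{L\le2\}$, and it ends at the initial position of $\mathbf v$ or in $\partial\mathcal K$. If it contains a jump, the new input is valid for round $i+1$.

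*Proof.* Every jump on the route has both ends in $\mathcal D$. For $\mathbf u$ this holds by the definition of $\mathcal K'$. A jump of $\mathbf v$ that has not been erased ends at the start of its next step or at the meeting point, and both lie in $\mathcal D$. Hence the cut route lies in $\mathcal D$. It ends in $\partial\mathcal D$ or at the initial position of $\mathbf v$. Since $\ell+2\eta\le2$, the first assertion follows from Proposition 3.5, (4) and (5).

Suppose there is a jump. Then $\mu(\mathcal J)>0.8W$, so $i\eta<0.2$ and $(i+1)\eta\le1/4$. Condition (V1) for the next round follows from Proposition 3.5, and (V3) is unchanged.

For (V2), let $\mathcal I=\{j\in\mathcal J:u_j^*,v_j^*<2\xi z_j\}$. By Proposition 3.4 a),
$$\mu(\mathcal I)\ge1.5W-\mu(\mathcal J)\ge W/2,\qquad \mu(\mathcal J\setminus\mathcal I)\le W/2.$$
On $\mathcal I$, weights are multiplied by $(2\xi)^\eta\le e^{-9\kappa}\le1-8\kappa$. On $\mathcal J\setminus\mathcal I$, scales are multiplied by factors $\theta_j\le1+(u_j^*+v_j^*)/z_j$. Since $\mathbf u^*,\mathbf v^*\in\mathcal D$, we have $\sum z_j^\eta\theta_j\le W+6W/\eta\le W/\eta^2$. By (7), the new weight of $\mathcal J$ is at most
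$$\mu(\mathcal J)-8\kappa\mu(\mathcal I)+3\kappa\mu(\mathcal J\setminus\mathcal I)+2\eta W\ \le\ \mu(\mathcal J)-2.5\kappa W+2\eta W\ \le\ \mu(\mathcal J)-\eta W.\qquad\square$$

### 3.1 Complexity bound for the paths

The recursion stops when $W$ is small compared with the resolution. The procedure does not need to know the resolution.

**Proposition 3.7.** Let $\rho$ be a resolution of $P$. If the input is valid and $W\le\eta\rho^\eta/4$, then Connect returns in step 1.

*Proof.* After scaling the coordinates and $\mathbf z$ by $1/\rho$, and $W$ by $\rho^{-\eta}$, we may assume $\rho=1$. For $j\in\mathcal J$ we have $z_j<1$. Hence $y_j\le S(\mathbf y)\le3W/\eta<1$ on $\mathcal D\cap P$.

Let $j\notin\mathcal J$, and suppose that coordinate $j$ vanishes somewhere in $\mathcal D\cap P$. Then (V3) gives $z_j^\eta\le W/50$, so $z_j\le1/2$. A point with $y_j\ge1$ would satisfy $z_j^\eta h(y_j/z_j-1)\ge z_j^{\eta-1}/4\ge1/4$, contrary to (V3).

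Thus, on $\mathcal D\cap P$, each coordinate is always smaller than $1$ or always positive. As this set is bounded, the path of Proposition 3.1 meets $\{\mathbf v\}\cup\partial\mathcal D$. Until it does, each of its two monotone walks has at most $k$ full edges by Proposition 3.3. So at most $2k+2$ segments are traced. □

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $P$ have resolution $\rho$, and let $\mathbf u\neq\mathbf v$ be points of its skeleton. Suppose that $k$ coordinates are positive in $\mathbf u$ or in $\mathbf v$, and that all coordinates of both points are at most $\Gamma\rho$, where $\Gamma\ge1$. For $0<\varepsilon\le1/2$, procedure Connect with $\eta=(\varepsilon/1000)^2$ yields a path from $\mathbf u$ to $\mathbf v$ of length at most*
$$(2k/\varepsilon)^{C\ln(1/\varepsilon)}\,\Gamma^\varepsilon .$$
*The number of linear programs solved obeys the same bound.*

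*Proof.* Pass to the face on which the other coordinates vanish, and delete them. Call Connect with
$$\mathcal K=\mathbb R^k,\quad L\equiv1,\quad\mathcal J=\{1,\dots,k\},\quad z_j=\max\{u_j,v_j\},\quad W=\mu(\mathcal J)\le k\Gamma^\eta\rho^\eta .$$
This input is valid for round $0$.

An output of step 1 is valid by (4) and (5). Each recursive call multiplies $W$ by $0.9$, and each call has at most $1/\eta$ rounds. Use induction on the size, with Proposition 3.7 as the base case, and backward induction on the round. Propositions 3.4–3.6 then show that every call terminates with valid output. Since $\partial\mathbb R^k=\emptyset$, the first call ends at $\mathbf v$.

By Proposition 3.7, the recursion depth is at most $d=\lceil10\ln(4k\Gamma^\eta/\eta)\rceil$. A call makes at most $3/(\eta\beta)=24000\,\eta^{-63}\le\eta^{-65}-1$ recursive calls. The total number of calls is therefore at most
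$$\eta^{-65d}\le\left(\frac{4k\Gamma^\eta}{\eta}\right)^{715\ln(1/\eta)}\le\left(\frac{4k}\eta\right)^{715\ln(1/\eta)}\Gamma^\varepsilon .$$
The last inequality uses $\eta\ln(1/\eta)\le\sqrt\eta=\varepsilon/1000$.

Apart from its recursive calls, a call contributes at most $2k+2$ segments and solves $O(k^3\eta^{-65})$ linear programs. Substituting the value of $\eta$ gives the bound. □

**Corollary 3.1.** Let $\Gamma$ be the ratio of the largest to the smallest positive coordinate of the vertices of $\{\mathbf x:A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\}$. For all $0<\varepsilon\le1/2$, the graph of this polyhedron has diameter at most $(2m/\varepsilon)^{O(\ln(1/\varepsilon))}\Gamma^\varepsilon$.

*Proof.* Apply Theorem 3.1 to two vertices, for which $k\le2m$. Successive distinct vertices on the resulting path are adjacent. □

## 4 Handling degeneracy

It remains to turn paths into pivots. Kukharenko and Sanità [16] and Black, Kafer and Sanità [6] showed that a known direction allows one to leave a degenerate vertex in linearly many simplex pivots. Our task is easier, because every nonzero entry of a degenerate row is a generalized admissible pivot element.

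**Proposition 4.1.** Let $Q$ be the polyhedron of a stage.

a) Two bases with the same basic solution are joined by at most $m$ degenerate pivots.

b) At any vertex of $Q$, each edge direction is given by a nonbasic column of some basis of that vertex containing $\mathcal U$.

c) Both $\delta$ and $\Delta_A$ are resolutions of $Q$.

*Proof.* a) A column that belongs only to the second basis has a nonzero entry in the row of some variable that belongs only to the first. That variable is zero. Pivot there and repeat.

b) Let $\mathcal I$ consist of $\mathcal U$ and the indices in $\mathcal F$ that are positive in the relative interior of the edge. The columns in $\mathcal I$ have a one-dimensional kernel, spanned by the edge direction. Some $s\in\mathcal I\cap\mathcal F$ is zero at the vertex and increases along the edge. The columns in $\mathcal I\setminus\{s\}$ are then independent and include the support of the vertex. Extend them to a basis and take column $s$.

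c) For $\delta$ the claim is immediate. By b), a bounded edge is traversed by a pivot on some $t_{qs}>0$ with $\bar x_q>0$. Any other variable that increases does so by $-t_{is}\bar x_q/t_{qs}\ge\Delta_A$. The reverse pivot is of the same kind, so the same bound holds for any other variable that decreases. Only $x_q$ and $x_s$ can therefore change while staying in $[0,\Delta_A)$. □

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every problem (1), every initial basis and every $0<\varepsilon\le1/2$, the algorithm of Figure 1 produces an MBU sequence of at most*
$$(2m/\varepsilon)^{C\ln(1/\varepsilon)}\,\Lambda^\varepsilon$$
*pivots, degenerate ones included. The number of auxiliary linear programs obeys the same bound. At most $m\Delta$ of the pivots are nondegenerate.*

*Proof.* The target $\mathbf v$ of a stage lies on the skeleton of $Q$. It is a basic solution of (1), because the columns of its nonzero coordinates are independent. By Proposition 4.1 c), Theorem 3.1 applies with $\rho=\max\{\delta,\Delta_A\}$, $\Gamma=\Lambda$ and $k\le2m$. If $\mathbf v$ is the current solution, the path is empty.

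A path of length $N$ gives a walk along at most $N$ edges, of which only the last may be partial. By Proposition 4.1 a) and b), at most $m$ degenerate pivots make the next edge available. If a variable in $\mathcal U$ reaches zero on this edge, we pivot on the negative entry in the row of the first such variable. Otherwise we pivot on the positive entry in a row that blocks the edge. All these pivots are generalized admissible and keep the solution in $Q$.

If no variable in $\mathcal U$ reaches zero, the walk ends at a vertex that maximizes $x_r$ over $Q$, with $x_r<0$. At most $m$ degenerate pivots lead to an optimal basis, whose row $r$ proves infeasibility.

A stage thus has at most $(m+1)N+m$ pivots. There are at most $m$ stages, since each one shrinks $\mathcal U$ or stops the algorithm. Enlarging the constant of Theorem 3.1 proves the first two assertions.

Finally, each full $x_r$-increasing edge raises $x_r$ by at least $\Delta_A$. As in [4], the walk traced in step 3 therefore ends within $\Delta$ edges. So the chosen walk has at most $\min\{N,\Delta\}$ edges. □

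Put $t=2+\ln\Lambda/\ln(2m)$ and choose $\varepsilon=1/t$. Then $\Lambda^\varepsilon\le2m$, and the pivot bound becomes
$$(2mt)^{O(\ln t)}.$$

For integer data, let $D$ bound the absolute values of the $m\times m$ subdeterminants of $(A\ \mathbf b)$. Cramer's rule gives $\gamma\le D$ and $\delta\ge1/D$, so $\Lambda\le D^2$. For each fixed $\varepsilon>0$, the algorithm can therefore solve (1) in $m^{O(1)}D^\varepsilon$ pivots.

## 5 Conclusion

Feasibility can be built up monotonically, with or without degeneracy, in a number of pivots that is polynomial in $m$ times any fixed positive power of $\Lambda$. We have not tried to optimize the constant in the exponent of $m$, which is large.

Three questions remain open. The first is whether the same bound can be reached when every nondegenerate pivot must increase the driving variable. The second is whether $\Lambda$ can be replaced by $\Delta$ without any condition on $\gamma$. The third is whether a bound polynomial in $m$ and $\ln\Lambda$ holds in Theorem 3.1 (with $\Gamma=\Lambda$); this would give diameters polynomial in the bit length of the input.

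## References

[1] Anstreicher, K. M. and Terlaky, T., *A monotonic build-up simplex algorithm for linear programming.* Operations Research 42:556–561, 1994.

[2] Bach, E., Black, A. E., Huiberts, S. and Kafer, S., *Beyond smoothed analysis: analyzing the simplex method by the book.* arXiv:2510.21613.

[3] Bach, E. and Huiberts, S., *Optimal smoothed analysis of the simplex method.* arXiv:2504.04197.

[4] Bilen, F., Csizmadia, Zs. and Illés, T., *Anstreicher-Terlaky type monotonic simplex algorithms for linear feasibility problems.* Operations Research Report 2005-03, Eötvös Loránd University, 2005.

[5] Black, A. E., *Small shadows of lattice polytopes.* arXiv:2204.09129.

[6] Black, A. E., Kafer, S. and Sanità, L., *Escaping degeneracy by following shadow edges.* arXiv:2610.12130.

[7] Bonifas, N., Di Summa, M., Eisenbrand, F., Hähnle, N. and Niemeier, M., *On sub-determinants and the diameter of polyhedra.* Discrete & Computational Geometry 52:102–115, 2014.

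[8] Candès, E. J., Wakin, M. B. and Boyd, S. P., *Enhancing sparsity by reweighted $\ell_1$ minimization.* Journal of Fourier Analysis and Applications 14:877–905, 2008.

[9] Dadush, D. and Hähnle, N., *On the shadow simplex method for curved polyhedra.* arXiv:1412.6705.

[10] Del Pia, A. and Michini, C., *Short simplex paths in lattice polytopes.* arXiv:1912.05712.

[11] Gass, S. and Saaty, T., *The computational algorithm for the parametric objective function.* Naval Research Logistics Quarterly 2:39–45, 1955.

[12] Kalai, G. and Kleitman, D. J., *A quasi-polynomial bound for the diameter of graphs of polyhedra.* Bulletin of the American Mathematical Society 26:315–316, 1992.

[13] Kitahara, T. and Mizuno, S., *A bound for the number of different basic solutions generated by the simplex method.* Mathematical Programming 137:579–586, 2013.

[14] Klee, V. and Minty, G. J., *How good is the simplex algorithm?* In O. Shisha, editor, Inequalities III, Academic Press, New York, 1972.

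[15] Kleinschmidt, P. and Onn, S., *On the diameter of convex polytopes.* Discrete Mathematics 102:75–77, 1992.

[16] Kukharenko, K. and Sanità, L., *On the number of degenerate simplex pivots.* arXiv:2311.15799.

[17] Todd, M. J., *An improved Kalai–Kleitman bound for the diameter of a polyhedron.* SIAM Journal on Discrete Mathematics 28:1944–1947, 2014.
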